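# Cluster Sets of Linear Bregman ADMM without the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chao, Deng, and Jian proved that the cluster points of a bounded sequence of their linear Bregman ADMM are critical, and that there is only one under the Kurdyka–Łojasiewicz (KL) property. We study which primal cluster sets occur when this property is dropped and their other assumptions are kept. Suppose that the feasible affine space has dimension at least two. For $C^2$ objectives, the sets that occur are exactly the continua that form the whole boundary of one component of their complement in this space. Each is produced by one $C^\infty$ coupling term, for all admissible kernels and penalties, from an open set of initial points. The classification fails for objectives with merely Lipschitz gradient: for a two-block consensus constraint with Euclidean kernels, every semialgebraic continuum with empty interior occurs. For arbitrary lower semicontinuous block terms, the cluster set has empty relative interior, and in a feasible plane it is never the standard Sierpiński carpet.

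## 1. Introduction

We study the problem

$$\min\ f_1(x_1)+f_2(x_2)+g(x_1,x_2,y)\quad\text{s.t.}\quad A_1x_1+A_2x_2+By=b,\tag{1}$$

where $x_i\in\mathbb R^{n_i}$, $y\in\mathbb R^n$, each $f_i$ is proper and lower semicontinuous, and $\nabla g$ is Lipschitz continuous. The matrices may be rank deficient. We take $n_1\ge1$ and allow $n_2=0$, which gives two blocks.

Chao et al. [1] introduced the linear Bregman alternating direction method of multipliers (LBADMM) for (1). Their Theorem 1 says that a bounded sequence has a compact set of cluster points, that these points are critical, and that the potential function is constant on them. Their Theorem 2 reduces the set to a point under the KL property. Li and Pong [2] and Wang et al. [3] proved results of the same form for other versions of ADMM.

Less is known without the KL property. A theorem of Ostrowski [4] implies that the cluster set is connected. Curry [5] and Absil et al. [6] used a spiral groove to make descent trajectories accumulate on a circle. Bauschke and Noll [7] obtained a continuum of cluster points for alternating projections. Xu and Wang [8] found a periodic orbit of three-block ADMM, along which the steps do not vanish. Vinograd [9] characterized the limit sets of flows on the two-sphere, and Jiménez López and Soler López [10] treated nonrecurrent orbits in higher dimensions.

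Our topological condition comes from [9, 10], and our smooth construction develops the groove of [5, 6]. However, a nonrecurrent orbit of a flow cannot cross its limit set, whereas ADMM takes discrete steps, leaves the feasible set, and carries a multiplier. We are not aware of an earlier classification of cluster sets for ADMM.

Our purpose is to determine how far [1, Theorem 1] can be improved. Under the assumptions of [1], and for a feasible space of dimension at least two, the contributions are as follows.

1. If the objective is $C^2$ near the cluster set, this set is a *one-sided* continuum (Definition 1 and Theorem 2). Conversely, the nonseparable term alone can produce every one-sided continuum, whatever the block sizes and ranks (Theorem 3).
2. The class $C^2$ cannot be replaced by $C^{1,1}$. For the constraint $x=y$ with Euclidean kernels, the iterates can cross their own cluster set infinitely often. In this setting we determine all semialgebraic cluster sets (Theorem 4 and Corollary 2).
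3. Without any smoothness of $f_i$, the lengths of such crossings decay geometrically. This excludes sets with interior points and, in a plane, the standard Sierpiński carpet (Theorem 1).

Section 2 collects topological facts. Section 3 states the algorithm and proves the restrictions on cluster sets. Section 4 constructs the examples, and Section 5 concludes.

## 2. Preliminaries

In this section, $M$ is a Euclidean affine space of dimension $d$. Interiors, boundaries, balls, and derivatives of functions on $M$ are taken relative to $M$. A *continuum* is a nonempty compact connected set. We write $\Delta v^k=v^k-v^{k-1}$.

**Definition 1** (cf. [9, 10]). A continuum $K\subset M$ is *one-sided* if $K=\partial U$ for some connected component $U$ of $M\setminus K$.

For $d\ge2$, spheres and all continua contained in a hyperplane are one-sided. So is every Jordan curve in a plane, even one of positive area. The planar *theta curve*, a circle together with a diameter, is not one-sided.

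**Lemma 1** (see [4]). *The cluster set of a bounded sequence with $\Delta z^k\to0$ is a continuum.*

**Lemma 2** (see [11]). *If $d\ge2$ and $V\subset M$ is open and connected, then any finite subset of $V$ can be mapped onto any other of the same size by a $C^\infty$ diffeomorphism with compact support in $V$.*

**Lemma 3.** *Let $K\subset M$ be a continuum and $U$ a component of $M\setminus K$. For each $\varepsilon>0$, the set $U_\varepsilon=\{z\in U:\operatorname{dist}(z,K)<\varepsilon\}$ is connected.*

*Proof.* The set $M\setminus U$ is the union of $K$ and the closures of the other components, each of which meets $K$. Hence it is connected, and so is its open $\varepsilon$-neighborhood $V$. We have $U\cup V=M$ and $U\cap V=U_\varepsilon$. Since $H_1(M)=0$, the Mayer–Vietoris sequence shows that $U\cap V$ is connected. $\square$

## 3. Algorithm and Cluster Sets

Write $u=(x_1,x_2,y)$ and $r(u)=A_1x_1+A_2x_2+By-b$. The Bregman distance of a kernel $\phi$ is $D_\phi(y,y')=\phi(y)-\phi(y')-\langle\nabla\phi(y'),y-y'\rangle$.

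**Algorithm 1** (LBADMM [1]). Given $(u^k,\lambda^k)$, compute

$$\begin{aligned}
x_1^{k+1}&\in\arg\min\Big\{f_1(x_1)+\langle\nabla_{x_1}g(u^k),x_1\rangle+\tfrac\beta2\|r(x_1,x_2^k,y^k)-\tfrac{\lambda^k}\beta\|^2+D_{\varphi_1}(x_1,x_1^k)\Big\},\\
x_2^{k+1}&\in\arg\min\Big\{f_2(x_2)+\langle\nabla_{x_2}g(u^k),x_2\rangle+\tfrac\beta2\|r(x_1^{k+1},x_2,y^k)-\tfrac{\lambda^k}\beta\|^2+D_{\varphi_2}(x_2,x_2^k)\Big\},\\
y^{k+1}&\in\arg\min\Big\{g(x_1^{k+1},x_2^{k+1},y)+\tfrac\beta2\|r(x_1^{k+1},x_2^{k+1},y)-\tfrac{\lambda^k}\beta\|^2+D_\phi(y,y^k)\Big\},\\
\lambda^{k+1}&=\lambda^k-\beta r(u^{k+1}).
\end{aligned}$$

Let $1/\mu$ be the smallest positive singular value of $B$. The following assumption of [1] holds throughout this section.

**Assumption 1.**

- (i) $\nabla g$ is $l_g$-Lipschitz.
- (ii) $B\ne0$, and $\operatorname{Im}B$ contains $b$, $\operatorname{Im}A_1$, and $\operatorname{Im}A_2$.
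- (iii) $\nabla\varphi_i$ and $\nabla\phi$ are Lipschitz with moduli $l_{\varphi_i}$ and $l_\phi$.
- (iv) $\varphi_i$ and $\phi$ are strongly convex with moduli $\delta_{\varphi_i}>l_g$ and $\delta_\phi>0$.
- (v) $\beta>6\mu^2\max\{(2l_\phi^2+l_g^2)/\delta_\phi,\ l_g^2/(\delta_{\varphi_1}-l_g),\ l_g^2/(\delta_{\varphi_2}-l_g)\}$.

After discarding one iterate if necessary, $x_i^0\in\operatorname{dom}f_i$. For $k\ge1$, the $y$-subproblem gives

$$B^T\lambda^k=\nabla_yg(u^k)+\nabla\phi(y^k)-\nabla\phi(y^{k-1}).\tag{2}$$

Since $\nabla\phi$ is a homeomorphism of $\mathbb R^n$, we can define $y^{-1}$, continuously in $(u^0,\lambda^0)$, so that (2) also holds for $k=0$. Put

$$L_k=f_1(x_1^k)+f_2(x_2^k)+g(u^k)-\langle\lambda^k,r(u^k)\rangle+\tfrac\beta2\|r(u^k)\|^2,\qquad \hat L_k=L_k+\tfrac{3\mu^2l_\phi^2}\beta\|\Delta y^k\|^2.$$

**Lemma 4** (see [1, Lemmas 4 and 5]). *There is $\sigma>0$, depending only on the constants in Assumption 1, such that for $k\ge0$,*

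$$\|\Delta\lambda^{k+1}\|\le\mu\big(l_g\|\Delta u^{k+1}\|+l_\phi\|\Delta y^{k+1}\|+l_\phi\|\Delta y^k\|\big),\qquad \hat L_{k+1}\le\hat L_k-\sigma\|\Delta u^{k+1}\|^2.$$

*Proof.* The first bound follows from (2) and $\Delta\lambda^{k+1}\in\operatorname{Im}B$. The three minimizations and the descent lemma give

$$L_{k+1}\le L_k-\sum_i\tfrac{\delta_{\varphi_i}-l_g}2\|\Delta x_i^{k+1}\|^2-\tfrac{\delta_\phi}2\|\Delta y^{k+1}\|^2+\tfrac1\beta\|\Delta\lambda^{k+1}\|^2.$$

Insert the first bound and use Assumption 1(v). $\square$

From now on, $M=\{u:r(u)=0\}$, so $d=n_1+n_2+\dim\ker B$. Let $F$ be the restriction of the objective to $M$. With $B^+$ the pseudoinverse, the affine map

$$\Pi u=(x_1,x_2,y-B^+r(u))$$

is a retraction onto $M$. Define

$$z^k=\Pi u^k,\quad E_k=\hat L_k+\tfrac\sigma2\|\Delta y^k\|^2,\quad e_k=E_k-F(z^k),\quad m_k=\big(\|\Delta u^{k+1}\|^2+\|\Delta y^k\|^2\big)^{1/2}.$$

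We call the segment $I_k=[z^k,z^{k+1}]$ the $k$th *step* and write $|I_k|$ for its length. The next lemma compares the potential with the objective at a feasible point, a standard device (see, e.g., [3]).

**Lemma 5.** *There is $\kappa\ge\max\{1,1/\delta_\phi\}$, depending only on the matrices and the constants in Assumption 1, such that for $k\ge0$ and $z\in M$,*

$$E_{k+1}\le E_k-m_k^2/\kappa,\tag{3}$$

$$0\le e_k\le\kappa(\|r(u^k)\|^2+\|\Delta y^k\|^2),\qquad e_{k+1}\le\kappa m_k^2,\tag{4}$$

$$|I_k|\le\kappa m_k,\qquad\|u^{k+1}-z^{k+1}\|\le\kappa m_k,\tag{5}$$

$$F(z)\ge F(z^{k+1})-\kappa m_k\|z-z^{k+1}\|-\kappa\|z-z^{k+1}\|^2.\tag{6}$$

*In particular, $\|\nabla F(z^{k+1})\|\le\kappa m_k$ whenever this gradient exists.*

*Proof.* Lemma 4 gives $E_{k+1}\le E_k-\sigma m_k^2/2$ and $r(u^{k+1})=O(m_k)$. These imply (3) and (5).

Let $r=r(u^k)$. We have $\langle\lambda^k,r\rangle=\langle B^T\lambda^k,B^+r\rangle$ and $\|B^+r\|\le\mu\|r\|$. Assumption 1(v) implies $\beta\ge12\mu^2l_g$. Thus, by (2),

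$$|g(u^k)-g(z^k)-\langle\lambda^k,r\rangle|\le\tfrac{l_g\mu^2}2\|r\|^2+\mu l_\phi\|\Delta y^k\|\|r\|\le\tfrac\beta4\|r\|^2+\tfrac{2\mu^2l_\phi^2}\beta\|\Delta y^k\|^2.$$

Substitution into the definition of $e_k$ proves (4).

The point $x_i^{k+1}$ minimizes $f_i+q_i$, where $\nabla q_i$ is Lipschitz with modulus $C_i=\beta\|A_i\|^2+l_{\varphi_i}$. Therefore

$$f_i(x_i)\ge f_i(x_i^{k+1})-\langle\nabla q_i(x_i^{k+1}),x_i-x_i^{k+1}\rangle-\tfrac{C_i}2\|x_i-x_i^{k+1}\|^2.$$

The updates and (2) give

$$\nabla q_i(x_i^{k+1})=\nabla_{x_i}g(z^{k+1})-A_i^T\lambda^{k+1}+O(m_k),\qquad\nabla_yg(z^{k+1})=B^T\lambda^{k+1}+O(m_k).$$

Add the inequalities for $f_1,f_2$ to the quadratic lower bound for $g$ at $z^{k+1}$. The multiplier terms sum to $\langle\lambda^{k+1},r(z)-r(z^{k+1})\rangle=0$, and (6) follows. $\square$

By *the cluster set* we mean the set $K$ of cluster points of $\{u^k\}$. For a bounded sequence, (2) and $\lambda^k\in\lambda^0+\operatorname{Im}B$ show that the primal–dual cluster set is a Lipschitz graph over $K$.

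**Lemma 6.** *Suppose that $\{z^k\}$ is bounded, as is the case when $\{u^k\}$ is bounded.*

- (i) *$E_k$ decreases to a finite limit $E_*$, $m_k\to0$, and $u^k-z^k\to0$. The set $K$ is a continuum in $M$, and $F\le E_*$ on $K$. If $F$ is $C^1$ near $K$, then $F=E_*$ and $\nabla F=0$ on $K$.*
- (ii) *Fix $C>0$, and let $k_1<k_2<\cdots$ be indices at which $F(z^{k+1})-E_*\le Cm_k^2$. Then $|I_{k_j}|=O(\theta^j)$ for some $\theta<1$.*
- (iii) *If $K$ is not a point and $V$ is a neighborhood of a point of $K$, then the steps contained in $V$ have infinite total length.*

*Proof.* (i) By lower semicontinuity, $E_k\ge F(z^k)$ is bounded below. Apply (3)–(6) and Lemma 1.

(ii) Put $G_k=E_k-E_*$. At the given indices,

$$G_{k+1}\le(C+\kappa)m_k^2\le\kappa(C+\kappa)(G_k-G_{k+1}).$$

So the nonincreasing sequence $G_k$ contracts by a fixed factor at each of them. Also, $|I_k|^2\le\kappa^3G_k$ for all $k$.

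(iii) Let $p$ be that point of $K$. For small $\rho>0$, the ball of radius $3\rho$ about $p$ lies in $V$. The sequence travels infinitely often from distance less than $\rho$ to distance greater than $2\rho$ from $p$, eventually with steps shorter than $\rho$. $\square$

The first restriction needs no smoothness of $f_i$.

**Theorem 1.** *Suppose that Assumption 1 holds and $\{u^k\}$ is bounded. The $j$th step that meets $K$ has length $O(\theta^j)$ for some $\theta<1$. Consequently, $K$ has empty interior in $M$. If $d=2$, then $K$ is not the standard Sierpiński carpet in any affine coordinates on $M$.*

*Proof.* If $z\in I_k\cap K$, then (5) and (6) give $F(z^{k+1})-E_*\le2\kappa^3m_k^2$. The first two claims follow from Lemma 6(ii) and (iii).

Suppose that $K$ is the carpet in $[0,1]^2$. Let $\pi(z)=\min\{z_1,z_2,1-z_1,1-z_2\}$, and let $\mathcal C$ be the part of the middle-thirds Cantor set in $(0,1/3)$. For $c\in\mathcal C$, the square contour $\{\pi=c\}$ lies in $K$. Since $K$ contains points with $\pi=0$ and with $\pi=1/3$, every tail of the polygonal path meets each of these contours. Hence, for every $J$, the set $\mathcal C$ is covered by intervals of lengths $O(\theta^j)$, $j\ge J$. Its Hausdorff dimension would then be $0$, whereas it is $\log2/\log3$. $\square$

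Where $F$ is differentiable, put $\gamma_k=\|\nabla F(z^k)\|$. We call $k$ *calm* if $e_k\le4\kappa^5\gamma_k^2$. Set

$$\vartheta=\Big(\frac{4\kappa^2+1}{4\kappa^2+2}\Big)^{1/2},\qquad\eta=\frac{1-\vartheta}{4\kappa^4}.$$

**Lemma 7.** *Suppose that $F$ is $C^2$ near $I_k$ and $\|\nabla^2F\|\le\eta$ on $I_k$.*

- (i) *If $k$ is not calm, then $e_{k+1}\le\vartheta^2e_k$ and $|I_k|\le2\kappa^{3/2}\sqrt{e_k}$.*
- (ii) *If $k$ is calm, then $k+1$ is calm, $|I_k|\le4\kappa^4\gamma_k$, and $\|\nabla F\|\ge\vartheta\gamma_k$ on $I_k$.*

*Proof.* By (3), (5), and Taylor's formula,

$$e_{k+1}+\frac{m_k^2}\kappa\le e_k+\kappa\gamma_km_k+\frac{\eta\kappa^2}2m_k^2\le e_k+\kappa^3\gamma_k^2+\frac{m_k^2}{2\kappa}.$$

With $N=\max\{e_k,4\kappa^5\gamma_k^2\}$, this gives $e_{k+1}+m_k^2/(2\kappa)\le(1+1/(4\kappa^2))N$. By (4) and (5), $e_{k+1}\le\vartheta^2N$ and $|I_k|^2\le4\kappa^3N$. This proves (i) and the length bound in (ii).

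In case (ii), $\|\nabla F\|\ge\gamma_k-\eta|I_k|\ge\vartheta\gamma_k$ on $I_k$. Hence $e_{k+1}\le4\kappa^5\vartheta^2\gamma_k^2\le4\kappa^5\gamma_{k+1}^2$. $\square$

The following theorem is the necessity half of the classification. It puts no bound on the Hessian.

**Theorem 2.** *Suppose that Assumption 1 holds, $d\ge2$, $\{u^k\}$ is bounded, and $F$ is $C^2$ near $K$. Then $K$ is one-sided.*

*Proof.* We may assume that $K$ is not a point. Let $K_0=\{z\in K:\nabla^2F(z)=0\}$.

*Step 1. Each $p\in K\setminus K_0$ has an open neighborhood $V$ with $V\setminus K$ connected.*

Choose orthonormal coordinates $(\xi,t)$ with $\partial_t^2F(p)\ne0$. By the implicit function theorem, there is a box $V$ about $p$ on which $|\partial_t^2F|\ge c>0$ and in which $\{\partial_tF=0\}$ is a continuous graph $t=h(\xi)$ over the base. This graph contains $K\cap V$. If some point of the graph is not in $K$, then $V\setminus K$ is connected.

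Otherwise $F=E_*$ on the graph. Since $\partial_tF$ is monotone in $t$,

$$|F-E_*|\le|\partial_tF|\,|t-h(\xi)|\le\|\nabla F\|^2/c\quad\text{on }V.$$

Every step in $V$ then satisfies $F(z^{k+1})-E_*\le\kappa^2m_k^2/c$. This contradicts Lemma 6(ii) and (iii).

*Step 2. Only finitely many steps meet $K_0$.*

Choose $0<\rho<\operatorname{diam}(K)/2$ such that $F$ is $C^2$ and $\|\nabla^2F\|\le\eta$ within distance $3\rho$ of $K_0$. Choose $k_1$ such that

$$|I_k|\le\rho,\qquad2\kappa^{3/2}\sqrt{e_k}<(1-\vartheta)\rho\qquad(k\ge k_1).$$

Choose $k_2$ such that $\{z^j:k_1\le j\le k_2\}$ has diameter greater than $2\rho$.

Suppose that $k>k_2$ and $I_k$ meets $K_0$. There is a largest $j\in[k_1,k)$ with $\|z^j-z^k\|\ge\rho$. The steps $I_j,\dots,I_k$ lie within $2\rho$ of $z^k$, so Lemma 7 applies to them. If none of $j,\dots,k-1$ were calm, summing Lemma 7(i) would give $\|z^j-z^k\|<\rho$. Thus one of them is calm, and so is $k$.

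Since $I_k$ contains a critical point, Lemma 7(ii) forces $\gamma_k=0$. Repeated use of Lemma 7(ii) now gives $z^i=z^k$ for all $i\ge k$, a contradiction.

*Step 3.* By Step 1 and Theorem 1, every point of $M\setminus K_0$ has a neighborhood $V$ in which $V\setminus K$ is connected and dense. The point therefore lies in the closure of exactly one component of $M\setminus K$, and this component is locally constant on $M\setminus K_0$.

By Step 2, a tail of the polygonal path is a connected subset of $M\setminus K_0$. It lies in $\overline U$ for a single component $U$. Hence $K\subset\overline U\setminus U=\partial U\subset K$. $\square$

## 4. Examples with Prescribed Cluster Sets

We first construct a thin tube that accumulates on a given one-sided continuum.

**Lemma 8.** *Let $d\ge2$, and let $K=\partial U$ be one-sided. There are a bounded open set $\mathcal T\subset U$ and a $C^\infty$ diffeomorphism*

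$$(s,\zeta):\mathcal T\to(0,\infty)\times\{\zeta\in\mathbb R^{d-1}:\|\zeta\|<3\}$$

*with the following properties, where $q=\|\zeta\|^2$.*

- (i) *$\operatorname{dist}(z,K)\to0$ as $s(z)\to\infty$.*
- (ii) *For each $p\in K$, there are numbers $\bar s_j\to\infty$ such that the cross-sections $\{s=\bar s_j\}$ converge uniformly to $p$.*
- (iii) *$\|\nabla q\|\ge(s+2)\|\nabla s\|$ wherever $q\ge1$.*

*Proof.* Take $z_0\in U$, a nearest point $p_0\in K$, and $R=\|z_0-p_0\|$. For $s>0$ and $\xi\perp z_0-p_0$ with $\|\xi\|<1$, the map

$$\Theta_0(s,\xi)=p_0+e^{-s}(z_0+R\xi-p_0)$$

parametrizes an open cone in $U$.

We choose disjoint compact sets $C_j\subset U$ inductively. Take $\varepsilon_j\le1/j$ so that $U_{\varepsilon_j}$ misses $C_1,\dots,C_{j-1}$. Since $K=\partial U$, there is a finite set $Q_j\subset U_{\varepsilon_j}$ within distance $1/j$ of every point of $K$. By Lemmas 2 and 3, a diffeomorphism $\Phi_j$ with compact support in $U_{\varepsilon_j}$ maps a set of axis points $\Theta_0(s,0)\in U_{\varepsilon_j}$, with $s\ge j$, onto $Q_j$. Let $C_j$ be the union of its support and these two finite sets.

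The family $\{C_j\}$ is locally finite in $U$, so the $\Phi_j$ combine into a diffeomorphism $\Phi$ of $U$. The map $\Theta=\Phi\circ\Theta_0$ has bounded image and property (i), and its axis accumulates at every point of $K$.

Choose a continuous $c(s)\in(0,1]$ such that the singular values of $D\Theta(s,\xi)$ lie in $[c(s),1/c(s)]$ for $\|\xi\|\le1/2$. Choose a smooth $w$ with

$$0<w(s)\le\min\{1/6,\ c(s)^2/(s+2)\},$$

and parametrize $\mathcal T$ by $\Theta(s,w(s)\zeta)$. The cross-sections have diameter at most $6/(s+2)$, which proves (ii). For $q\ge1$, we have $\|\nabla q\|\ge2c/w$ and $\|\nabla s\|\le1/c$, which proves (iii). $\square$

**Theorem 3.** *Let Assumption 1(ii) hold, let $d\ge2$ and $l_g>0$, and let $K\subset M$ be a one-sided continuum. There is a bounded $C^\infty$ function $g\ge0$, vanishing on $K$ and with $l_g$-Lipschitz gradient, that has the following property. For $f_1=f_2=0$ and any kernels and penalty satisfying Assumption 1, there is a nonempty open set of initial points $(u^0,\lambda^0)$ from which every LBADMM sequence is bounded and has cluster set $K$.*

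*Proof. Step 1. The function.* Use the tube of Lemma 8, and put $t=s-q$. Then $\nabla t\ne0$ everywhere, and $\|\nabla t\|\ge(s+1)\|\nabla s\|$ where $q\ge1$.

For $z$ in $\mathcal R=\{s\ge3,\ q\le3\}$, choose a radius $0<\varrho(z)\le1/s(z)$ such that the closed ball of this radius about $z$ satisfies three conditions:

- it lies in $\mathcal T$;
- the oscillations of $s$ and $q$ on it are at most $1/2$;
- if $q(z)\ge1$, then $\min\|\nabla t\|\ge s(z)\max\|\nabla s\|$ over the ball.

By uniform continuity, $\varrho$ can be chosen bounded away from zero on compact subsets of $\mathcal R$.

Let $\chi(s,q)\in[0,1]$ be smooth, equal to $1$ on $\{s\ge2,q\le4\}$ and to $0$ when $s\le1$ or $q\ge5$. Let $H$ be smooth, with $H=1$ on $(-\infty,-1]$, $H=0$ on $[1,\infty)$, and $H'<0$ between. Each function $F_j=\chi H(t-j)$, extended by zero, is smooth on $M$ and has compact support in $U$. Set

$$F=\sum_{j\ge1}c_jF_j=\chi\,a(t),\qquad a(t)=\sum_{j\ge1}c_jH(t-j),\qquad g=F\circ\Pi.$$

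Take the $c_j>0$ so small that both series converge in every $C^i$ norm, $\|\nabla^2g\|\le l_g$, and

$$\|\nabla F(z)\|\le\varrho(z)/s(z)\quad(z\in\mathcal R).\tag{7}$$

Then $F\ge0$, and $F$ and all its derivatives vanish on $K$. Moreover, $a>0$, $a'<0$ on $(0,\infty)$, and $a(t)\to0$ as $t\to\infty$. All subproblems have solutions because $g$ is bounded.

*Step 2. An invariant region.* Fix the kernels and the penalty, and hence $\kappa$. Choose $\rho>0$ such that $\|\nabla^2F\|\le\min\{\eta,1/(16\kappa^5)\}$ within $2\rho$ of $K$. Choose $S\ge\max\{8\kappa^5,1/\rho\}$ such that $\{s\ge S\}$ lies within $\rho$ of $K$ and $\kappa^3a(S)\le\rho^2$.

For $z\in\mathcal R$ with $s(z)\ge S$, put $\gamma=\|\nabla F(z)\|>0$, and let $\mathcal N(z)$ be the closed ball of radius $8\kappa^5\gamma$ about $z$. By (7), this radius is at most $\varrho(z)\le\rho$. The Hessian bound gives

$$\gamma/2\le\|\nabla F\|\le3\gamma/2\ \text{ on }\mathcal N(z),\qquad\max_{\mathcal N(z)}F\ge F(z)+4\kappa^5\gamma^2.\tag{8}$$

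For the last inequality, evaluate $F$ at $z+8\kappa^5\nabla F(z)$.

Write $s_k=s(z^k)$ and $q_k=q(z^k)$. We claim that the following conditions pass from $k$ to $k+1$:

$$z^k\in\{s\ge2,\ q\le4\},\qquad k\text{ is calm},\qquad E_k\le\min\{a(S),a(s_k-2)\}.\tag{9}$$

Assume (9). Since $E_k\ge F(z^k)=a(s_k-q_k)>0$, there is a unique $\tau_k\ge S$ with $a(\tau_k)=E_k$, and

$$s_k-2\le\tau_k\le s_k-q_k.$$

Thus $q_k\le2$ and $s_k\ge S$.

Since $E_{k+1}\ge0$, we have $|I_k|^2\le\kappa^3E_k\le\rho^2$. Lemma 7(ii) shows that $k+1$ is calm and that $I_k\subset\mathcal N:=\mathcal N(z^k)$. In particular, the first condition in (9) persists and $\tau_{k+1}\ge\tau_k$ is defined. By calmness and (8),

$$F(z^{k+1})\le E_{k+1}\le E_k\le\max_{\mathcal N}F.$$

Hence $[\tau_k,\tau_{k+1}]\subset t(\mathcal N)$. It remains to prove that $s_{k+1}-\tau_{k+1}\le2$.

If $q_k<1$, write $\tau_{k+1}=t(z')$ with $z'\in\mathcal N$. Then $s_{k+1}-\tau_{k+1}=s_{k+1}-s(z')+q(z')\le2$.

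If $q_k\ge1$, use $|a'(t)|=\|\nabla F\|/\|\nabla t\|$ on $\mathcal N$. Lemma 5 and (8) give

$$\frac{\gamma_k|I_k|}{2\kappa^3}\le\frac{\gamma_{k+1}|I_k|}{\kappa^3}\le E_k-E_{k+1}\le\frac{3\gamma_k(\tau_{k+1}-\tau_k)}{2\min_{\mathcal N}\|\nabla t\|}.$$

Consequently,

$$\tau_{k+1}-\tau_k\ge\frac{s_k}{3\kappa^3}|I_k|\max_{\mathcal N}\|\nabla s\|\ge s_{k+1}-s_k.$$

This proves the claim.

*Step 3. Initial points.* Let $u^0\in M$ have coordinates $(s,\zeta)=(S+2,0)$, and let $\lambda^0=0$. The derivative of $\Pi$ in $y$ has norm at most one, so $\|\nabla_yg(u^0)\|\le\gamma_0$. By (2) and (4),

$$e_0\le\kappa\gamma_0^2/\delta_\phi^2<4\kappa^5\gamma_0^2.$$

By (8), $E_0\le\max_{\mathcal N(u^0)}F\le a(S+1)<a(S)$. All inequalities in (9) are therefore strict at $k=0$. By continuity, they hold on a neighborhood of $(u^0,\lambda^0)$.

*Step 4. The cluster set.* From these initial points, $\{z^k\}$ remains in $\{s\ge S,q\le2\}$, where $F$ has no critical point. By Lemma 6(i), $s_k\to\infty$, so all cluster points lie in $K$. The polygonal path stays in $\mathcal T$ and thus meets every cross-section with large $s$. Since $|I_k|\to0$, Lemma 8(ii) shows that every point of $K$ is a cluster point. $\square$

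Theorems 2 and 3 give the main result.

**Corollary 1** (classification). *Fix constraint data with $d\ge2$, kernels, $\beta$, and $l_g>0$ satisfying Assumption 1(ii)–(v). A subset of $M$ is the cluster set of a bounded LBADMM sequence for some $C^2$ functions $f_1,f_2,g$, with $\nabla g$ being $l_g$-Lipschitz, if and only if it is a one-sided continuum.*

**Remark 1.** The cluster points in Theorem 3 are global minimizers. If $n_2\ge1$ or $\ker B\ne\{0\}$, then every continuum $C\subset\mathbb R^{n_1}$, including a solid ball, occurs as the cluster set of $\{x_1^k\}$. Indeed, $\{\Pi(x_1,0,0):x_1\in C\}$ lies in a hyperplane of $M$.

Next, we show that Theorem 2 fails for $C^{1,1}$ objectives. Consider

$$\min f(x)\quad\text{s.t.}\quad x-y=0,\qquad x,y\in\mathbb R^d,\qquad\varphi_1=\tfrac\alpha2\|\cdot\|^2,\quad\phi=\tfrac\nu2\|\cdot\|^2,\tag{10}$$

with $d\ge2$, $\alpha,\nu>0$, and $\beta>12\nu$. Assumption 1 holds for all sufficiently small $l_g$. We identify $M$ with $\mathbb R^d$ through $x$.

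Scaling $f,\lambda,\alpha,\beta,\nu$ by a common factor, we may assume that $\alpha+\beta+\nu=1$. Put $\omega=\nu/\beta<1/12$. For any sequence $\{y^k\}$, define

$$r^k=\omega\Delta^2y^k,\qquad x^k=y^k+r^k,\qquad\lambda^k=-\nu\Delta y^k,\qquad p^k=y^k+\alpha r^k.\tag{11}$$

The $y$-update and the multiplier update then hold identically. The optimality condition of the $x$-update is $\nabla f(x^k)=-\alpha\Delta x^k-(\beta+\nu)\Delta y^k$, that is,

$$\Delta p^k=-\nabla f(x^k).\tag{12}$$

If $f+\frac\beta2\|\cdot\|^2$ is convex, all subproblems are strongly convex, so a solution of (11)–(12) is an LBADMM sequence. Prescribing $p^k$ determines $y^k$ from its predecessors, and

$$(1+\alpha\omega)r^k=\omega\Delta^2p^k+\alpha\omega(2r^{k-1}-r^{k-2}).\tag{13}$$

In particular, $\|r^k\|\le\frac14\max\{\|r^{k-1}\|,\|r^{k-2}\|\}$ whenever $\Delta^2p^k=0$.

We need a scalar orbit that brakes abruptly and then coasts. Denote its variables in (11) by $Y,R,X,P$. Set

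$$Y_k=k\quad(k\le-1),\qquad Y_0=-\tfrac34,\qquad P_k=P_0\quad(k\ge1).$$

Then $R_0=-3\omega/4$, $X_0=-3(1+\omega)/4>X_{-1}$, and $\Delta P_0=(1-3\alpha\omega)/4\in(0,1)$. By (13),

$$|R_1|=\frac{\omega(1+3\alpha\omega)}{4(1+\alpha\omega)}<\frac{|R_0|}2.$$

Hence $|R_k|\le|R_0|/2$ for $k\ge1$, and $R_k=O(2^{-k})$. Since $X_k=P_0+(1-\alpha)R_k$ for $k\ge0$, we can translate the orbit so that

$$X_{-1}<X_0<0<\inf_{k\ge1}X_k.\tag{14}$$

Choose a convex $C^\infty$ function $\psi$ with

$$\psi'=-1\text{ on }(-\infty,X_{-1}],\qquad\psi'(X_0)=-\Delta P_0,\qquad\psi=0\text{ on }[X_0/2,\infty).$$

The scalar orbit solves (12) for $\psi$. It jumps over $0$, although $\psi$ vanishes near $0$.

Let $K\subset\mathbb R^d$ be a continuum. A *gate* from a component $U$ of its complement to a different component $U'$ is a pair $(o,\mathbf n)$ such that $K$ is a $C^\infty$ hypersurface near $o\in K$ and $\mathbf n$ is the unit normal pointing from $U$ into $U'$. We say that a sequence *reaches the gate at scale $h$* at time $k$ if

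$$y^{k+i}=o+hY_i\mathbf n\qquad(i=-2,-1,0).$$

The *landing segment* at that scale is the closed convex hull of $\{o+hX_i\mathbf n:i\ge1\}$. By (14), it lies in $U'_\varepsilon$ when $h$ is small enough.

**Lemma 9.** *Let $(o,\mathbf n)$ be a gate into $U$ and $(o',\mathbf n')$ a gate out of $U$. Suppose that the first is reached at time $0$ at scale $h_0$, with landing segment $J\subset U_\varepsilon$. For arbitrarily small $h>0$, there is $f_h\in C_c^\infty(U_\varepsilon)$ with*

$$-\beta I\preceq\nabla^2f_h\preceq(1+2\max\psi'')I\tag{15}$$

*whose LBADMM sequence reaches the second gate at scale $h$ at some time $N$. The points $x^1,\dots,x^N$ lie in $U_\varepsilon$ and come within $2\varepsilon$ of every point of $\partial U$.*

*Proof.* Choose a simple smooth unit-speed arc $c:[-\ell_0,\ell]\to U_\varepsilon\cup\{o'\}$ and numbers $0<\ell_1<\ell_2<\ell$ such that:

- $c(t)=o+(h_0P_0+t)\mathbf n$ for $t\le\ell_2$, and $J\subset c((-\ell_0,\ell_1))$;
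- $c([\ell_2,\ell])$ passes within $\varepsilon$ of every point of $\partial U$;
- $c(t)=o'+(t-\ell)\mathbf n'$ near $t=\ell$.

Such an arc exists because $U_\varepsilon$ is connected and $d\ge2$. One joins the two end segments by a simple polygonal path through finitely many prescribed points and rounds the corners.

There is a smooth function $T$ near the arc with $T(c(t))=t-\ell$ and $\nabla T(c(t))=c'(t)$ that equals the signed distance to $K$ near $o'$. To obtain it, patch the signed distance with the nearest-point parameter of a slightly extended arc, shifted by $\ell$. Their values and gradients agree along the last straight piece.

Choose a smooth cutoff $\chi\in[0,1]$ that equals $1$ near the arc. Take its support so thin that $\|\nabla T\|^2\le2$ there and $\operatorname{supp}\chi\cap\{T<0\}\subset U_\varepsilon$. Then $\tilde f_h=h^2\chi\,\psi(T/h)$ belongs to $C_c^\infty(U_\varepsilon)$. Since $|\psi'|\le1$ and $\psi(0)=0$,

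$$\nabla^2\tilde f_h=\chi\,\psi''(T/h)\,\nabla T(\nabla T)^T+O(h).\tag{16}$$

Here and below, constants may depend on the arc and on $h_0$, but not on $h$.

Take $h=\ell/(N-1-Y_{-1})$ for a large integer $N$, and let $k_1=\lfloor\ell_1/h\rfloor$. For $1\le k\le k_1$, define the sequence by $\Delta p^k=h\mathbf n$. By linearity and (13),

$$x^k=o+h_0X_k\mathbf n+(k+O(1))h\mathbf n,\qquad x^k,y^k=c(kh)+O(2^{-k}).$$

For $k\le h^{-1/2}$, the point $x^k$ is within $O(\sqrt h)$ of $J$. For $h^{-1/2}<k\le k_1$, it is $c(kh)+O(h^2)$. For small $h$, all these points lie on the first straight piece, where $\nabla\tilde f_h=-h\mathbf n$. Thus (12) holds for $\tilde f_h$ up to time $k_1$.

Continue with $y^k=c(kh)$ for $k_1<k<N$, and put $y^N=o'+hY_0\mathbf n'$. By the choice of $h$, the last iterates follow the scalar orbit. The second gate is therefore reached at time $N$, and (12) holds at that time. For $k_1<k<N$, Taylor's formula gives

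$$x^k=c(kh)+O(h^2),\qquad v^k:=-\Delta p^k-\nabla\tilde f_h(x^k)=O(h^2).$$

Since $c$ is bi-Lipschitz and meets $K$ normally, there is $\rho>0$, independent of $h$, with the following property. The closed balls of radius $\rho h$ about these $x^k$ are disjoint, lie in $U_\varepsilon$, and contain no other point among $x^1,\dots,x^N$.

Let $\chi_0$ be a smooth cutoff supported in the unit ball and equal to $1$ near $0$. Put

$$f_h(x)=\tilde f_h(x)+\sum_{k_1<k<N}\langle v^k,x-x^k\rangle\,\chi_0\Big(\frac{x-x^k}{\rho h}\Big).$$

Now (12) holds for $1\le k\le N$. The correction has Hessian $O(h)$, so (16) gives (15) for small $h$. Finally, the iterates come within $O(h)$ of every point of $c([\ell_2,\ell])$. $\square$

**Theorem 4.** *Let $d\ge2$, $\alpha,\nu>0$, and $\beta>12\nu$. Let $K\subset\mathbb R^d$ be a semialgebraic continuum with empty interior and disconnected complement. There are a function $f$ with Lipschitz gradient and an initial point such that LBADMM for (10) has strongly convex subproblems, is bounded, and has cluster set $K$.*

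*Proof.* Stratify $K$ into finitely many smooth manifolds [12], and let $\Sigma$ be the closed union of the strata of dimension at most $d-2$. Then $\mathbb R^d\setminus\Sigma$ is connected. Each of its points has a neighborhood that meets either one component of $\mathbb R^d\setminus K$ or two components joined by a gate. Hence the finite graph of components and gates is connected.

Choose a walk $U^0,U^1,\dots$ in this graph that visits every component infinitely often. Put $\varepsilon_1=1$. Start at the gate from $U^0$ to $U^1$, at a scale whose landing segment lies in $U^1_{\varepsilon_1}$.

At stage $j\ge1$, first choose $\varepsilon_{j+1}\le1/(j+1)$ smaller than the distance from $K$ to the supports and $x$-iterates of stages $1,\dots,j-1$. Then apply Lemma 9 in $U^j_{\varepsilon_j}$, with $h$ so small that the next landing segment lies in $U^{j+1}_{\varepsilon_{j+1}}$. Call the resulting function $f^{(j)}$.

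The compact sets formed by the support and the $x$-iterates of each stage are pairwise disjoint. Consecutive stages lie in different components, and the others are separated by the choice of the $\varepsilon_j$. Thus the partial sums of $f=\sum_jf^{(j)}$ satisfy (15).

Each $f^{(j)}$ vanishes near $K$ and is supported within $\varepsilon_j$ of $K$, so $\|f^{(j)}\|_{C^1}=O(\varepsilon_j)$. Since the supports are disjoint, the series converges in $C^1$. It follows that $\nabla f$ is Lipschitz and $f+\frac\beta2\|\cdot\|^2$ is convex.

The concatenated sequence satisfies (12) for $f$. Its $x$-iterates approach $K$ and accumulate on the boundary of every component. These boundaries cover $K$, because $K$ has empty interior. Lemma 6(i) completes the proof. $\square$

**Corollary 2.** *Fix the constraint, kernels, and penalty of (10). A semialgebraic set is the cluster set of a bounded LBADMM sequence, for some proper lower semicontinuous $f_1$ and some $g$ satisfying Assumption 1, if and only if it is a continuum with empty interior. Both functions can be taken to have Lipschitz gradients.*

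*Proof.* Necessity is Lemma 6(i) and Theorem 1. If the complement is connected, the set is one-sided, and Theorem 3 applies with a small $l_g$. Otherwise Theorem 4 applies. $\square$

**Remark 2.** In the setting (10) with $d=2$, the theta curve is a cluster set for a $C^{1,1}$ objective but for no $C^2$ objective.

It is also never a cluster set of the proximal gradient method in the plane with a fixed stepsize below $1/l_g$, even for a nonsmooth objective $F$. In that method, $x^{k+1}$ minimizes $F+D_\varphi(\cdot,x^k)$ for a strongly convex $\varphi$. A cluster point on $[x^k,x^{k+1}]$ other than $x^{k+1}$ would give a smaller value. A bounded nonconvergent path therefore never meets its cluster set, which must then be one-sided.

## 5. Conclusions

For $C^2$ objectives on a feasible space of dimension at least two, the description of the primal cluster set in [1, Theorem 1] can be strengthened by exactly one geometric condition: the set is a one-sided continuum. No admissible choice of kernels or penalty excludes any such set. With Lipschitz gradients alone, LBADMM has further cluster sets, and we have determined the semialgebraic ones for the two-block consensus constraint with Euclidean kernels. We have not classified all cluster sets of nonsmooth problems. Theorem 1 shows that connectedness and empty interior are not sufficient there.

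## References

[1] M. Chao, Z. Deng, and J. Jian, "Convergence of linear Bregman ADMM for nonconvex and nonsmooth problems with nonseparable structure," *Complexity*, vol. 2020, 2020.

[2] G. Li and T. K. Pong, "Global convergence of splitting methods for nonconvex composite optimization," *SIAM Journal on Optimization*, vol. 25, no. 4, pp. 2434–2460, 2015.

[3] Y. Wang, W. Yin, and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," *Journal of Scientific Computing*, vol. 78, no. 1, pp. 29–63, 2019.

[4] A. M. Ostrowski, *Solution of Equations and Systems of Equations*, 2nd edition, Academic Press, New York, 1966.

[5] H. B. Curry, "The method of steepest descent for non-linear minimization problems," *Quarterly of Applied Mathematics*, vol. 2, pp. 258–261, 1944.

[6] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, no. 2, pp. 531–547, 2005.

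[7] H. H. Bauschke and D. Noll, "On cluster points of alternating projections," *Serdica Mathematical Journal*, vol. 39, pp. 355–364, 2013.

[8] K. Xu and X. Wang, "AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block," 2026, arXiv:2608.14396.

[9] R. E. Vinograd, "On the limiting behavior of an unbounded integral curve," *Moskov. Gos. Univ. Uč. Zap.*, vol. 155, pp. 94–136, 1952 (in Russian).

[10] V. Jiménez López and G. Soler López, "A characterization of ω-limit sets of nonrecurrent orbits in $\mathbb S^n$," *International Journal of Bifurcation and Chaos*, vol. 13, pp. 1727–1732, 2003.

[11] P. W. Michor and C. Vizman, "$n$-transitivity of certain diffeomorphism groups," *Acta Mathematica Universitatis Comenianae*, vol. 63, pp. 221–225, 1994.

[12] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
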